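# WHEN DOES SYMMETRY AVERAGING CREATE IN-CONTEXT COMPUTATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model's regression predictions can be averaged over rotations of its prompt and compared with the best output of $k$ gradient-style updates. We ask what this comparison certifies about the computation being averaged. Consider any method that sees the query and reads the design through $L$ rounds of $H$ adaptive matrix–vector products. We determine the best risk obtainable by combining its outputs on $N$ randomly rotated prompts. In dimension $d$, if $m<H=o(d)$ and $(d/H)^{m-1}\ll N\ll(d/H)^m$, that risk converges to the Krylov floor at exactly $2Lm$ updates. The lower bound covers general spectra and every rule for combining the outputs. It holds even when the ensemble makes enough products to read the whole design many times. A second inequality shows that the averaged coefficients can leave the Krylov space appreciably only at the price of much larger symmetry-dependent or query-nonlinear error. Averaging can therefore manufacture any depth from one round, but it leaves a measurable trace when it does.

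## 1 INTRODUCTION

If a model's averaged predictions are too accurate for $k$ gradient updates, must the model itself perform a deeper computation? Anonymous (2027) give a test that makes this question precise. Their oracle chooses the best vector in a Krylov space separately for each prompt, so lower risk excludes every scalar update schedule. When raw predictions are too noisy to cross this floor, they average over mixing of the examples and rotation of the features. In their forty-example experiments this removes 96–97% of coefficient error.

Averaging preserves their linear-span class. The hypothesis of interest, however, is broader: that a model takes about one first-order step per layer (von Oswald et al., 2023; Fu et al., 2024). Such a step may be nonlinear, use several heads, and depend on the query. The average of these computations is a new algorithm, and it need not be shallow.

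We find how much depth it gains. Access to the query doubles the effective number of updates. Averaging then adds nothing until the ensemble has about $d/H$ members, and each further factor of $d/H$ adds $2L$ updates (Table 1).

Table 1: **The optimal risk is a staircase.** Limits from Theorem 3 for two rounds, a standard Gaussian design with $n=2d$, and $4\le H=o(d)$. The two-update Krylov floor is $1/7$.

| Ensemble size | Effective updates | Optimal risk |
|---|---|---|
| $1\le N\ll d/H$ | 4 | $1/31$ |
| $d/H\ll N\ll(d/H)^2$ | 8 | $1/511$ |
| $(d/H)^2\ll N\ll(d/H)^3$ | 12 | $1/8191$ |

Our contributions are:

- **An exact exchange rate between depth, width, and ensemble size.** Matching bounds cover all measurable, query-dependent first-order methods.
- **A test that does not require crossing a risk floor.** A finite-dimensional inequality bounds the averaged departure from the Krylov space by quantities that the symmetry audit already estimates.
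- **Conditions under which the audit is sound.** Averaging an accurate, narrow $L$-round method cannot beat the floor at $2L$. Without an accuracy condition, an averaged one-round method can reach any fixed floor.

## 2 DEPTH-RELATIVE BEHAVIORAL SEPARATION

### 2.1 Task, risk, and a first-order rival

Let $X\in\mathbb R^{n\times d}$ with $n\ge d$. The teacher $w$ and query $q$ are $N(0,I_d)$, independent of each other and of $X$. Put $y=Xw$ and $S=X^\top X/n$. For scalar predictors write
$$\|f\|^2=\frac1d\mathbb Ef^2,\qquad \mathcal R(f)=\|f-q^\top w\|^2 .$$
We use $|\cdot|$ for Euclidean length.

Let $P_k$ project onto $\mathcal K_k=\operatorname{span}\{Sw,\dots,S^kw\}$. The class $\mathcal C_k$ of Anonymous (2027) consists of predictors $q^\top z(X,y)$ with $z\in\mathcal K_k$. Its floor at a fixed design is
$$F_k^2(X)=\frac1d\mathbb E_w|(I-P_k)w|^2 .$$

An *$(L,H)$-method* receives $y$, $q$, and possibly an independent seed. In each of $L$ rounds it chooses $H$ vectors and receives their products with $X$. It then chooses $H$ vectors and receives their products with $X^\top$. Its choices and output are arbitrary measurable functions of what it has received.

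This covers conjugate gradient, Adam, minibatch updates, and learned layerwise preconditioners. It also covers attention heads whose keys and values are linear in the original features. For each attending token, the scores require one product $Xv$ and the output requires one product $X^\top u$.

### 2.2 Orbit averages and ensembles

For independent Haar matrices $Q\in O(n)$ and $U\in O(d)$, let $f^{\rm rot}$ be the output of $f$ on $(QXU^\top,Qy,Uq)$. The target is unchanged. Define
$$Tf=\mathbb E[f^{\rm rot}\mid X,w,q],\qquad \mathcal E(f)=\|f^{\rm rot}-Tf\|^2 .$$
Call the design *invariant* if these rotations preserve its law. In that case $\mathcal E(f)=\mathcal R(f)-\mathcal R(Tf)$ is the symmetry-dependent error (Elesedy & Zaidi, 2021).

An *$N$-ensemble* runs $N$ possibly different $(L,H)$-methods on independent rotations of one prompt. The members may return arbitrary messages, and the prediction is any measurable function of these messages. The rotations are not disclosed. The plain mean of $N$ runs of $f$ has risk
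$$\mathcal R(Tf)+\mathcal E(f)/N. \tag{1}$$

### 2.3 Regular spectra

Fix an integer $m\ge1$ and put $k=2Lm$. Let $s_1,\dots,s_d$ be the eigenvalues of $S$. Call $X$ *$\beta$-regular* if the indices split into groups $I_0,\dots,I_m$ such that
$$\max_{i\le d}P(s_i)\le\frac\beta d\sum_{i\in I_t}P(s_i) \tag{2}$$
for every $t$ and every polynomial $P$ of degree at most $2k$ that is nonnegative on $[0,\infty)$. For fixed $k$, common random designs have $\beta=O(1)$ (Section 3.3). Write
$$\varepsilon=\beta/d,\qquad \theta=(C_0L^2H\varepsilon)^m .$$
The constants $C_0,c_0,C$ are positive and absolute, and $C$ may change between lines.

## 3 RESULTS

The first two theorems concern a fixed $\beta$-regular design with $\varepsilon(k^2+L^2H)\le c_0$. Appendices A–D prove them.

### 3.1 Departures from the Krylov space have a price

**Theorem 1 (Departure bound).** *Let $f$ be an $(L,H)$-method with $\|f^{\rm rot}\|<\infty$, and let $v=\mathbb E_q[q\,Tf]$ be the coefficient vector recovered from its orbit average. Then*
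$$\frac1{\sqrt d}\,\mathbb E|(I-P_k)v|\le\sqrt{\theta\,\mathcal E(f)}+Ck\sqrt\varepsilon\,\operatorname{dist}(Tf,\mathcal C_k). \tag{3}$$

The squared distance on the right is the energy of the outside coefficient plus that of the query-nonlinear remainder. For fixed $k,\beta$ and $H=o(d)$, both multipliers tend to zero. A violation of (3) excludes every $(L,H)$-method, whether the model's risk is above or below the floor.

### 3.2 Every ensemble has a Krylov floor

**Theorem 2 (Ensemble floor).** *Every $N$-ensemble $\widehat f$ of $(L,H)$-methods satisfies*
$$\mathcal R(\widehat f)\ge\frac{1-Ck\sqrt\varepsilon}{1+N\theta}\,F_k^2(X). \tag{4}$$

The two theorems share one mechanism. After rotation, a member learns only inner products among short Krylov sequences started at $q$, $y$, and random probes. Each inner product spans at most $2L$ powers of $S$. A longer dependence between $q$ and $w$ must pass through a probe, and each passage costs a factor of order $H/d$ in Fisher information. Proposition 9 makes this precise.

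### 3.3 The optimal risk is a staircase

Now let $d\to\infty$ under the following assumption.

**(A)** The empirical spectral law of $S$ converges in probability to a law $\mu$ with infinite support. Moreover, $\mathbb P(\|S\|_{\rm op}\le B)\to1$ for some $B$, and every moment of $\|S\|_{\rm op}$ is bounded in $d$.

Define
$$F_k^2(\mu)=\min_{\deg R\le k,\ R(0)=1}\int R^2\,d\mu .$$
The standard Gaussian design with $d/n\to\gamma\in(0,1]$ satisfies (A), with $F_k^2(\mu)=(\sum_{j=0}^k\gamma^{-j})^{-1}$ (Paquette & Trogdon, 2023).

**Theorem 3 (Depth, width, and ensemble size).** *Assume (A), fix $L,m$, and let $H=o(d)$.*

1. *If $N=o((d/H)^m)$, every sequence of $N$-ensembles has $\liminf\mathcal R\ge F^2_{2Lm}(\mu)$.*
2. *If $H\ge m+1$, there is a deterministic $(L,H)$-method with $\mathcal R(Tf)\to F^2_{2Lm}(\mu)$ and $\mathcal E(f)=O((d/H)^{m-1})$. For $m=1$ it has $\mathcal E(f)=0$.*

*Hence, for $H\ge m+1$ and $(d/H)^{m-1}\ll N\ll(d/H)^m$, the optimal risk converges to $F^2_{2Lm}(\mu)$ and the plain mean attains it. For $m=1$, a single run suffices.*

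*Proof.* For the first part, sort the eigenvalues and group their indices by residue modulo $m+1$. Each group's empirical law converges to $\mu$. The polynomials in (2) with maximum one on $[0,B]$ form a compact set on which $\int P\,d\mu>0$. Thus (2) holds with constant $\beta$, with probability tending to one.

Also $w^\top S^jw/d\to\int s^jd\mu$ in probability, and the limiting Gram matrix of $s,\dots,s^k$ is invertible. Since the oracle error is at most $|w|^2/d$, this gives $F_k^2(X)\to F_k^2(\mu)$ in probability. Apply (4) on the regular event.

For the second part, let $R(s)=1-\sum_{j=1}^kc_js^j$ be optimal. If $m\ge2$, take $m-1$ independent groups of $b=\lfloor(H-2)/(m-1)\rfloor$ standard Gaussian probes in $\mathbb R^d$. Let $G_t$ be the mean of $gg^\top$ over group $t$. Write each $j\le k$ as $j_1+\dots+j_m$ with $0\le j_t\le2L$ and $j_m\ge1$, and set
$$f=\sum_{j=1}^kc_j\,q^\top S^{j_1}G_1S^{j_2}\cdots G_{m-1}S^{j_m}w . \tag{5}$$
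In $L$ rounds the method computes $S^iq$, $S^iw$, and every $S^ig$ for $1\le i\le L$, starting from $Sw=X^\top y/n$. Expression (5) is a polynomial in inner products of these vectors, $q$, and the probes.

Since $\mathbb EG_t=I$, we have $Tf=q^\top(I-R(S))w$. Its risk $\mathbb E\operatorname{tr}R(S)^2/d$ tends to $F_k^2(\mu)$. Since $\mathbb EG_t^2=(1+(d+1)/b)I$, we have $\mathcal E(f)=O((d/H)^{m-1})$. For $m=1$ there are no probes and $f=Tf$.

Finally, $Qy/|y|$ is uniform on the sphere and independent of $(U,X,w,q)$. Generating the probes as a measurable function of the label direction therefore makes the method deterministic. The last assertion follows from (1). □

The construction works for any coefficients $c_j$. Using $m$ probe groups and the monomial $s^{2Lm+1}$ shows that the exponent of $H/d$ in Theorem 1 is also sharp.

### 3.4 Averaging is sound for accurate methods

**Corollary 4 (What the audit certifies).** *Assume (A), fix $L,m$, and let $H=o(d)$.*

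1. *If an $(L,H)$-method has $\mathcal E(f)=o((d/H)^m)$, then $\liminf\mathcal R(Tf)\ge F^2_{2Lm}(\mu)$. For an invariant design, bounded risk suffices with $m=1$.*
2. *For every fixed $j$, some deterministic one-round method with a constant number of heads has $\mathcal R(Tf)\to F_j^2(\mu)$.*
3. *For an invariant design, a sum of any number of $(L,H)$-methods $f_\nu$ with $\sum_\nu\|f_\nu\|=o((d/H)^{m/2})$ has $\liminf\mathcal R\ge F^2_{2Lm}(\mu)$.*

*Proof.* For the first part, choose $1+\mathcal E(f)\ll N\ll(d/H)^m$ in (1). The second part is (5) with $L=1$. For the third, select $\nu$ with probability $p_\nu\propto\|f_\nu\|$ and output $f_\nu/p_\nu$. This method has the same orbit average as the sum, and $\mathcal E\le(\sum_\nu\|f_\nu\|)^2$. Apply the first part and note that averaging cannot increase risk. □

### 3.5 Replacing growing depth takes exponentially many members

**Corollary 5 (Square designs).** *Let $X$ be standard Gaussian with $n=d$. Suppose $H\le\sqrt d$ and $k=2Lm\le d^{1/30}$, where $L,m$ may grow. Every ensemble with $N\le d^{m/4}$ has risk at least $(1-o(1))/(k+1)$.*

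*Proof.* With probability tending to one, $3\le s_{\max}\le4+d^{-1/3}$. The Kolmogorov distance to the Marchenko–Pastur law is $O(d^{-1/8})$ in probability (Bai et al., 2003).

By Markov's polynomial inequality, a polynomial in (2) is at least half its maximum over $[0,s_{\max}]$ on a subinterval of length $s_{\max}/(16k^2)$. Every such interval contains $\Omega(d/k^3)$ eigenvalues, hence $\Omega(d/k^4)$ from each residue class. Thus $\beta=O(k^4)$ and $N\theta\le(Cd^{-1/20})^m\to0$.

The relative oracle error $|(I-P_k)w|^2/|w|^2$ has the law of $(1+\sum_{j=1}^k\prod_{i=1}^jA_i/B_i)^{-1}$, with independent $A_i\sim\chi^2_{d-i+1}$ and $B_i\sim\chi^2_{d-i}$ (Paquette & Trogdon, 2023; Anonymous, 2027, Appendix G). This is $(1+o(1))/(k+1)$ in probability. Integrate (4) over the regular event. □

## 4 RELATION TO PRIOR WORK

**First-order lower bounds.** Celentano et al. (2020) and Montanari & Wu (2022) identify the best coefficient estimate obtainable from a fixed number of first-order iterations. Their algorithms do not see a query. Braverman et al. (2020), Chewi et al. (2024), Dereziński et al. (2026), and Shamir (2026) bound total matrix–vector products, and Dogariu (2026) bounds parallel rounds for sampling. A bound on total products cannot give Theorem 3 for $m\ge2$, since those ensembles make more than $d$ of them. Lemma 6 is a round-preserving version of the block-Krylov simulation of Chewi et al.

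**Doubling and averaging.** Obtaining $2L$ moments from two sequences of length $L$ is classical in Gauss quadrature and adjoint error correction (Golub & Meurant, 2010; Pierce & Giles, 2000). Construction (5) combines this with Monte Carlo evaluation of matrix powers, in the spirit of Forsythe & Leibler (1950). Dereziński & Mahoney (2019) study the bias of averaged inverses. Our contribution is the converse: no adaptive, nonlinear method improves on the exponents of this construction.

**Small advantages and integration by parts.** The closest analogy we know is the geometric decay of a decision tree's advantage on iterated Forrelation (Tal, 2020; Bansal & Sinha, 2021), where queries read single entries. Our last step is a van Trees argument (Gill & Levit, 1995), with scores constructed as in Malliavin calculus (Nualart, 2006). Assigning each derivative to an independent summand is a familiar device in local limit theory (Bobkov et al., 2014).

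## 5 DISCUSSION AND LIMITATIONS

**What this means for behavioral audits.** A test of $L$ first-order rounds should use budget $2L$, and an averaged crossing should be reported together with its symmetry-dependent error. The dimension must be large relative to the number of heads and rounds. Our bounds do not apply numerically to the existing experiments with $d=20$ and twelve layers.

**Scope of the rival.** Full self-attention among the examples can make $n$ products per layer and is outside the regime $H=o(d)$. Newton–Schulz and GD++ are covered only with $L$ replaced by their polynomial degree. A nonlinear combining rule must not see the rotations, since about $d/H$ members could then reconstruct $X$. Corollary 4 covers coordinated branches combined linearly.

**Mathematical scope.** Teachers and queries are Gaussian, and labels are noiseless. We do not determine the risk in the transition windows $N\asymp(d/H)^m$, or whether the floor is attainable when $H\le m$.

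## 6 CONCLUSION

Krylov floors govern averaged first-order computations, at the budget $2Lm$ set by depth, width, and ensemble size. Each additional block of $2L$ updates costs a factor of order $d/H$ in symmetry-dependent error. Measuring that error tells an auditor how much of the observed depth averaging could have supplied.

## A WHAT ONE ROTATED RUN CAN LEARN

Fix $X$ and put $\sigma_i=\sqrt{s_i}$. By the invariance of $w,q,Q,U$, we may assume that $X/\sqrt n$ is $\operatorname{diag}(\sigma)$ followed by $n-d$ zero rows. On $\mathbb R^d\oplus\mathbb R^n$ define
$$A(v,u)=(X^\top u,Xv)/\sqrt n .$$
Call the two summands the feature side and the example side.

Introduce $LH$ independent standard Gaussian *probes* on each side. A *column* is $q$, $w$, or a probe. For a column $a$, let $z_a\in\mathbb R^d$ be its first $d$ coordinates. Let $\pi_a$ be $0$ on the feature side and $1$ on the example side. *Row* $i$ is $(z_{ia})_a$, and $\circ$ denotes the entrywise product.

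For each unordered pair of columns, including $a=b$, let
$$\mathcal P_{ab}=\operatorname{span}\{(\sigma_i^j)_{i\le d}:\ 0\le j\le4L,\ j\equiv\pi_a+\pi_b\ (\mathrm{mod}\ 2)\},$$
where $j=0$ is omitted if either column is $w$. Let $M_{ab}$ be the orthogonal projection of $z_a\circ z_b$ onto $\mathcal P_{ab}$, and let $M=(M_{ab})$.

**Lemma 6 (Simulation).** *For every $(L,H)$-method there are a measurable $\phi$ and a seed $\omega$, independent of all $z_a$, such that $\phi(M,\omega)$ has the law of the rotated output given $(q,w)$.*

*Proof.* Put $O=U\oplus Q$. Up to known scalings, the method receives $Oq$ and $OAw$, and applies $OAO^\top$ in $2L$ batches on alternating sides.

We expose $O$ gradually. Let $E$ be the subspace on which it is known, a direct sum of one subspace from each side. Given the history, $O$ is uniform among the side-preserving orthogonal extensions. For a vector $x$ on one side, the following operations therefore have the correct conditional law. Each enlarges $E$.

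- To expose $Ox$, map the component of $x$ orthogonal to $E$ to a uniform vector of the same length, on the same side, orthogonal to $OE$. Draw that vector from the seed.
- To expose $O^\top x$, take the component of $x$ orthogonal to $OE$. As its preimage, use the projection onto $E^\perp$ of an unused probe on that side, rescaled to the same length.

First expose $Oq$ and $OAw$. In each batch, expose $O^\top x$ for all $H$ requested vectors $x$, and then expose their answers $O(AO^\top x)$. At most $LH$ probes are used on each side.

By induction, the preimages in batch $t$ are combinations of vectors $A^ja$ with $j\le t-1$, and the vectors $AO^\top x$ use only $j\le t$. The induction starts because $Aw$ is on the example side and the first batch is on the feature side. The column $w$ occurs only with $j\ge1$.

A simulator can store all these vectors by their coefficients. It needs only inner products among the $A^ja$ with $j\le2L$. These vanish across sides. On one side they are determined by $M$ and the last $n-d$ coordinates of the example probes, which we include in the seed. □

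By (2), every vector $p$ in any $\mathcal P_{ab}$ satisfies
$$\max_{i\le d}p_i^2\le\varepsilon\sum_{i\in I_t}p_i^2\qquad(0\le t\le m). \tag{6}$$
The same holds in the spaces
$$\mathcal Q=\operatorname{span}\{(s_i^j)_i:1\le j\le k\},\qquad\mathcal Q^+=\mathcal Q+\mathbb R\mathbf 1 .$$

## B GAUSSIAN SHIFTS WITH QUADRATIC CONSTRAINTS

For a standard Gaussian vector $g$ and a vector field $V(g)$ in the Gaussian Sobolev space $W^{1,2}$, put $\operatorname{div}^*V=g^\top V-\operatorname{div}V$. For $\psi\in W^{1,2}$, we use the standard facts (Nualart, 2006, Section 1.3)
$$\mathbb E[V^\top\nabla\psi]=\mathbb E[\psi\operatorname{div}^*V],\qquad \mathbb E(\operatorname{div}^*V)^2\le\mathbb E|V|^2+\mathbb E\|\nabla V\|_F^2 . \tag{7}$$

**Lemma 7 (Constrained shift).** *Let $g$ be standard Gaussian in $\mathbb R^I$. Let $\mathcal P,\mathcal K\subseteq\mathbb R^I$ be fixed subspaces and $J=\dim\mathcal P$. Suppose that $\max_ip_i^2\le\varepsilon|p|^2$ on $\mathcal P$ and $\varepsilon(J^2+\dim\mathcal K)\le1/64$. Let $\Pi$ project onto $\mathcal K^\perp$, and define $Yp=\Pi(p\circ g)$ on $\mathcal P$.*

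1. *The least eigenvalue $\lambda$ of $Y^\top Y$ satisfies $\mathbb E\lambda^{-4}\le C$.*
2. *For fixed $\delta\in\mathbb R^I$ and $\tau\in\mathcal P$, set*
$$W=Y(Y^\top Y)^{-1}\big(\tau-\operatorname{Proj}_{\mathcal P}(\delta\circ g)\big),\qquad V=\delta+W .$$
*Then $W\perp\mathcal K$, and $\langle V,p\circ g\rangle=\langle\tau,p\rangle$ for all $p\in\mathcal P$. Moreover, $W\in W^{1,2}$ and*
$$\mathbb E|W|^2+\mathbb E(\operatorname{div}^*W)^2\le CJ\big(|\tau|^2+J\varepsilon|\delta|^2\big). \tag{8}$$
*If $\tau=0$ and $\delta\perp\mathcal K$, then $V$ is the projection of $\delta$ onto $(\mathcal K+\mathcal P\circ g)^\perp$.*

*Proof.* If $J=0$, take $\lambda=1$ and $W=0$. Otherwise fix a unit $p\in\mathcal P$. The quadratic form $|Yp|^2$ in $g$ has eigenvalues in $[0,\varepsilon]$ and trace at least $1-\varepsilon\dim\mathcal K\ge1/2$. Concavity of the logarithm gives
$$\mathbb Ee^{-u|Yp|^2/2}\le(1+u\varepsilon)^{-1/(4\varepsilon)} .$$
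Taking $u=1/(2\varepsilon t)$ yields $\mathbb P(|Yp|^2\le t)\le(2et)^{1/(4\varepsilon)}$.

The nonnegative quadratic form $\|Y\|_F^2$ has mean at most $J$, so its fifth moment is at most $CJ^5$. Using a $(t/\sqrt J)$-net of the unit sphere, for $t\le(8e)^{-2}$ we obtain
$$\mathbb P(\lambda\le t)\le\mathbb P(\|Y\|_F^2>J/t)+(3\sqrt J/t)^J(8et)^{1/(4\varepsilon)}\le Ct^5+t^{1/(8\varepsilon)-2J^2}\le Ct^5 .$$
This proves the first part.

The algebraic claims in the second part follow from $\langle W,p\circ g\rangle=\langle W,Yp\rangle$. For the bound, put
$$x=\tau-\operatorname{Proj}_{\mathcal P}(\delta\circ g),\qquad \alpha^2=|\tau|^2+J\varepsilon|\delta|^2 .$$
Then $\mathbb E|x|^4\le3\alpha^4$, $\|\nabla x\|_F^2\le\alpha^2$, and $\sum_i\|\partial_iY\|_F^2\le J$. With $\Gamma=Y^\top Y$,
$$\partial_i(Y\Gamma^{-1})=(I-Y\Gamma^{-1}Y^\top)(\partial_iY)\Gamma^{-1}-Y\Gamma^{-1}(\partial_iY)^\top Y\Gamma^{-1},$$
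which has operator norm at most $2\|\partial_iY\|_F/\lambda$. Hence
$$|W|^2\le|x|^2/\lambda,\qquad\|\nabla W\|_F^2\le8J|x|^2/\lambda^2+2\alpha^2/\lambda .$$
The same bounds hold with $\Gamma+uI$ in place of $\Gamma$. Letting $u\downarrow0$ gives Sobolev membership by dominated convergence. The first part, Cauchy–Schwarz, and (7) now give (8). □

## C EACH PASSAGE THROUGH A PROBE COSTS $H/d$

Write $\mathbb E'$ for expectation over the probes with $(q,w)$ fixed. Test functions of $M$ are smooth and compactly supported. The gradient of such a function $\psi$ with respect to $M_{ab}$ lies in $\mathcal P_{ab}$. Let $\mathcal D^i_{ab}\psi$ be its $i$th coordinate, doubled when $a=b$. These are constant-coefficient derivatives, symmetric in $a,b$, and
$$\frac{\partial}{\partial z_{ia}}\psi(M)=\sum_bz_{ib}\,\mathcal D^i_{ab}\psi(M). \tag{9}$$

**Lemma 8 (One group absorbs one derivative).** *Fix a group $I$ and any index $i\le d$. For each column $b$ and probe $a$ there is a variable $\Lambda_{ba}^{I,i}$, depending only on rows in $I$, such that*
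$$\mathbb E[\mathcal D^i_{ba}\psi(M)]=\mathbb E[\Lambda_{ba}^{I,i}\psi(M)], \tag{10}$$
*where only $z_a|_I$ is integrated. There is also a function $\eta_I$ of $(q|_I,w|_I)$, not depending on $i$, with $\mathbb E\eta_I^2\le(CL^2H\varepsilon)^2$ and*
$$\sum_a\mathbb E'(\Lambda_{ba}^{I,i})^2\le\eta_I,\qquad \mathbb E'[\Lambda_{ba}^{I,i}\Lambda_{b'a}^{I,i}]=0\ \text{ for distinct probes }b,b'. \tag{11}$$

*Proof.* Restrict all vectors to $I$. By (6), restriction is injective on $\mathcal P_{ab}$, and the functional $p\mapsto p_i$ is represented by some $\tau_*\in\mathcal P_{ab}|_I$ with $|\tau_*|^2\le\varepsilon$. By (7) and (9), it suffices to take $\Lambda_{ba}=\operatorname{div}^*V$, for a field $V$ in the variable $z_a$ satisfying
$$\langle V,p\circ z_c\rangle=\mathbf 1\{c=b\}\,p_i\qquad\text{for every column }c\text{ and }p\in\mathcal P_{ac}. \tag{12}$$
Put $\mathcal K=\sum_{c\ne a}\mathcal P_{ac}\circ z_c$. Its dimension is at most $9L^2H$, and each $\mathcal P_{ac}$ has dimension at most $2L+1$. Thus Lemma 7 applies when $c_0$ is small.

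If $b=a$, apply it with $g=z_a$, $\mathcal P=\mathcal P_{aa}$, $\delta=0$, and $\tau=\tau_*$. This gives (12), with $\mathbb E_{z_a}\Lambda_{aa}^2\le CL\varepsilon$.

If $b\ne a$, apply it twice. First take $g=z_b$, the spaces $\mathcal P_{ab}$ and $\sum_{c\ne a,b}\mathcal P_{ac}\circ z_c$, zero shift, and $\tau=\tau_*$. The resulting vector $\delta$ does not depend on $z_a$ and satisfies (12) for all $c\neq a$. Also $|\delta|^2\le\varepsilon/\lambda_{ba}$, where $\lambda_{ba}$ is the least eigenvalue in this application. Next take $g=z_a$, the spaces $\mathcal P_{aa}$ and $\mathcal K$, this $\delta$, and $\tau=0$. The resulting field satisfies all of (12), and $\mathbb E_{z_a}\Lambda_{ba}^2\le C\varepsilon/\lambda_{ba}$.

There are $2LH$ probes, so the first part of (11) holds with
$$\eta_I=CL^2H\varepsilon\max_{b\ne a}\mathbb E'[1+\lambda_{ba}^{-1}] .$$
Probes on the same side are exchangeable, so the maximum involves at most eight distinct functions of $(q,w)$. Every column is Gaussian, including $q$ and $w$. Lemma 7 and Jensen's inequality therefore bound $\mathbb E\eta_I^2$.

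Finally, the construction shows that reversing the sign of a probe $c$ multiplies $\Lambda_{ba}$ by $(-1)^{\mathbf 1\{a=c\}+\mathbf 1\{b=c\}}$. Reversing $b$ thus negates $\Lambda_{ba}\Lambda_{b'a}$, which proves the second part of (11). □

**Proposition 9 (Nearly invisible directions).** *Let $c\in\{q,w\}$, and put $\mathcal Q_w=\mathcal Q$ and $\mathcal Q_q=\mathcal Q^+$. There is a random vector $\zeta\in\mathbb R^d$, a function of the columns, such that every test function $\phi$ satisfies*
$$\nabla_c\,\mathbb E'\phi(M)-\mathbb E'[\zeta\,\phi(M)]\in\mathcal Q_c\circ q+\mathcal Q\circ w . \tag{13}$$
*Moreover, $\mathbb E'\zeta=0$ and $\mathbb E'\zeta\zeta^\top\preceq\vartheta(q,w)I$, where $(\mathbb E\vartheta^2)^{1/2}\le(CL^2H\varepsilon)^m$.*

*Proof.* Expand the $i$th coordinate of the gradient by (9). Keep the terms containing $q_i$ or $w_i$. To each term containing a probe entry, apply Gaussian integration by parts:
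$$\mathbb E'[z_{ia}\psi]=\sum_b\mathbb E'[z_{ib}\mathcal D^i_{ab}\psi].$$
After $m-1$ such steps, the kept terms have the form
$$z_{ie}\,\mathbb E'[\mathcal D^i_{ca_1}\mathcal D^i_{a_1a_2}\cdots\mathcal D^i_{a_{t-1}e}\phi],\qquad e\in\{q,w\},\quad 1\le t\le m .$$
As a function of $i$, the expectation is a polynomial in $\sigma_i$ of degree at most $4Lm=2k$. Its parity is $\pi_c+\pi_e=0$, since each intermediate column occurs twice. It has no constant term if $c$ or $e$ is $w$. The kept terms therefore form a vector in the space in (13).

The remainder is a sum over probes:
$$\sum_{a_1,\dots,a_m}\mathbb E'[z_{ia_m}\mathcal D^i_{ca_1}\cdots\mathcal D^i_{a_{m-1}a_m}\phi].$$
Let $J_1,\dots,J_m$ be the groups that do not contain $i$. Remove the $u$th derivative by applying (10) in group $J_u$. Neither $z_{ia_m}$ nor the variables introduced by the other groups depend on rows in $J_u$. The remainder thus equals $\mathbb E'[\zeta_i\phi]$, where
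$$\zeta_i=\sum_a\Theta_{ia}z_{ia},\qquad\Theta_{ia}=\sum_{a_1,\dots,a_{m-1}}\Lambda^{J_1,i}_{ca_1}\Lambda^{J_2,i}_{a_1a_2}\cdots\Lambda^{J_m,i}_{a_{m-1}a}.$$
Here $a$ ranges over probes, and for $m=1$ we read $\Theta_{ia}=\Lambda^{J_1,i}_{ca}$.

The factors are independent under $\mathbb E'$. By (11), the first has mean squared length at most $\eta_{J_1}$, and multiplying by the $u$th increases mean squared length by at most a factor $\eta_{J_u}$. Hence $\mathbb E'|\Theta_i|^2\le\prod_u\eta_{J_u}$.

For $i\in I_t$, the vectors $\Theta_i$ do not depend on rows in $I_t$. Given $(q,w)$ and the other rows, the variables $(\zeta_i)_{i\in I_t}$ are therefore independent centered Gaussians with variances $|\Theta_i|^2$. Cauchy–Schwarz across the groups gives the covariance bound with
$$\vartheta=(m+1)\sum_{t=0}^m\prod_{u\ne t}\eta_{I_u}.$$
The $\eta_{I_u}$ are independent and $(m+1)^2\le4^m$, which proves the moment bound. □

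## D PROOFS OF THE FINITE-DIMENSIONAL THEOREMS

### D.1 The departure bound

Given $w$, let $\delta$ be the unit vector along $(I-P_k)v$, or zero if that vector vanishes. Apply Lemma 7 in the variable $g=q$, with $\mathcal P=\mathcal Q^+$, $\mathcal K=\mathcal Q\circ w=\mathcal K_k$, and $\tau=0$. The field $V=\delta+W$ has $|V|\le1$ and is orthogonal to the space in (13). Also $\mathbb E(\operatorname{div}^*W)^2\le Ck^2\varepsilon$. Since $\operatorname{div}^*\delta=q^\top\delta$,
$$\mathbb E|(I-P_k)v|=\mathbb E[Tf\operatorname{div}^*V]-\mathbb E[Tf\operatorname{div}^*W]. \tag{14}$$

By (7) and (13), every test function satisfies $\mathbb E[\phi\operatorname{div}^*V]=\mathbb E[\phi\,V^\top\zeta]$. Both multipliers are square-integrable, and test functions are dense in $L^2$ of the law of $M$. The identity therefore holds for the simulated output $\phi(M,\omega)$ of Lemma 6. Its conditional mean given $(q,w)$ is $Tf$, and $\mathbb E'\zeta=0$. Thus
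$$\mathbb E[Tf\operatorname{div}^*V]=\mathbb E[(\phi-Tf)V^\top\zeta]\le\sqrt{d\,\mathcal E(f)\,\theta}.$$

Since $W\perp\mathcal K_k$, (7) gives $\mathbb E[(q^\top P_kv)\operatorname{div}^*W]=0$. The predictor $q^\top P_kv$ is the nearest member of $\mathcal C_k$ to $Tf$. The second term of (14) is therefore at most $Ck\sqrt{\varepsilon d}\operatorname{dist}(Tf,\mathcal C_k)$ in absolute value. This proves Theorem 1. □

### D.2 The ensemble floor

Apply Lemma 6 to each member with independent probes, and condition on all seeds. The prediction becomes $\Phi(M^{(1)},\dots,M^{(N)})$. By density, it suffices to prove the bound for smooth, compactly supported $\Phi$. Write $F^2=F_k^2(X)$, and assume $F>0$.

Let $\xi$ be the projection of $q$ onto $(\mathcal Q\circ q)^\perp$. Since $q$ and $w$ have the same law, $\mathbb E|\xi|^2=dF^2$. We also need
$$(\mathbb E|\xi|^4)^{1/2}\le CdF^2. \tag{15}$$
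To see this, let $\rho=\min_{p\in\mathcal Q}|\mathbf 1-p|^2$ and note that $|\xi|^2=\min_{p\in\mathcal Q}|(\mathbf 1-p)\circ q|^2$. Inserting the minimizer for $\rho$ gives $\mathbb E|\xi|^4\le3\rho^2$. Lemma 7, with $g=q$, $\mathcal P=\mathcal Q^+$, and $\mathcal K=0$, gives $|\xi|^2\ge\lambda\rho$ and $\mathbb E\lambda\ge1/C$. These bounds imply (15).

Given $q$, apply Lemma 7 in the variable $g=w$, with $\mathcal P=\mathcal Q$, $\mathcal K=\mathcal Q\circ q$, $\delta=\xi$, and $\tau=0$. The field $V=\xi+W$ is the projection of $q$ onto $(\mathcal Q\circ q+\mathcal Q\circ w)^\perp$. Thus $q^\top V=|V|^2=|\xi|^2-|W|^2$, and (8) gives
$$\mathbb E|V|^2\ge(1-Ck^2\varepsilon)\,dF^2,\qquad\mathbb E(\operatorname{div}^*V)^2\le(1+Ck\sqrt\varepsilon)^2\,dF^2. \tag{16}$$

Let $\zeta^{(\nu)}$ be the vector of Proposition 9 for member $\nu$, with $c=w$. Define
$$\Psi=\operatorname{div}^*V-\sum_{\nu=1}^NV^\top\zeta^{(\nu)}.$$
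The chain rule splits $\nabla_w\Phi$ into one term per member. Apply (13) to each term, holding the other arguments of $\Phi$ fixed. Together with (7), this yields $\mathbb E[\Phi\Psi]=0$. Since each $\zeta^{(\nu)}$ is centered given $(q,w)$, (7) also yields $\mathbb E[(q^\top w)\Psi]=\mathbb E|V|^2$.

The $\zeta^{(\nu)}$ are independent given $(q,w)$, so
$$\mathbb E\Psi^2\le\mathbb E(\operatorname{div}^*V)^2+N\,\mathbb E[\vartheta|\xi|^2]\le\big((1+Ck\sqrt\varepsilon)^2+N\theta\big)\,dF^2,$$
by (15), (16), and a sufficiently large choice of $C_0$. Finally, Cauchy–Schwarz gives
$$d\,\mathcal R(\Phi)\ge\frac{\big(\mathbb E[(q^\top w-\Phi)\Psi]\big)^2}{\mathbb E\Psi^2}\ge\frac{(1-Ck^2\varepsilon)^2}{(1+Ck\sqrt\varepsilon)^2+N\theta}\,dF^2 .$$
This implies (4) and proves Theorem 2. □
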